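# Bounded Importance Weights Yield a Dimension-Free $\tilde O(1/\epsilon)$ Sample Complexity for Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories are needed to find a policy with $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$ when importance weights have bounded variance. Xu, Gao and Gu (2019) proved that $O(1/\epsilon^{5/3})$ suffice. Later work obtained $O(1/\epsilon^{3/2})$, and $\tilde O(d/\epsilon)$ for policies with $d$ parameters. We prove that $\tilde O(1/\epsilon)$ trajectories suffice, with no dependence on $d$ or on the smoothness of the policy. The exponent is optimal. The bound is logarithmic in the number of states, and it extends to continuous states under a density or Lipschitz condition. The algorithm is sample efficient but not computationally efficient. For arbitrary state spaces, under only the assumptions of Xu et al., we also prove that the Fisher information of an $H$-step trajectory is $O(\sqrt H)$ in every direction. This improves the horizon dependence of the $O(1/\epsilon^{3/2})$ rate by a polynomial factor, with an efficient algorithm.

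## 1 INTRODUCTION

Policy gradient methods solve a reinforcement learning problem by maximizing the expected return $J(\theta)$ over policies $\pi_\theta$, $\theta\in\mathbb R^d$. Since $J$ is usually not concave, the standard target is a point with $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$, and the cost is the number of sampled trajectories. REINFORCE (Williams, 1992) needs $O(1/\epsilon^2)$ of them.

Variance reduction lowers this cost. Papini et al. (2018) introduced SVRPG, and Xu et al. (2019) showed that it needs $O(1/\epsilon^{5/3})$ trajectories if the importance weight between any two policies has variance at most $W$. Recursive estimators achieve $O(1/\epsilon^{3/2})$ (Xu et al., 2020). That rate is also attainable without the assumption on the weights (Shen et al., 2019; Paczolay et al., 2026), and it is optimal in black-box models (Arjevani et al., 2023; Paczolay et al., 2026). Montenegro et al. (2026) reach $\tilde O(1/\epsilon)$ by reusing all past trajectories, but their covering argument costs a factor of $d$. This raises a question:

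*Can bounded importance weights improve on variance reduction without any dependence on the number of parameters?*

We give two positive answers. First, $\tilde O((W+1)/\epsilon)$ trajectories of the initial policy suffice in every finite-state MDP and in broad classes of continuous ones. The two main ideas are: (i) we optimize a model of the trajectory distribution and check it against a chain of reweighted batches; and (ii) when two neighbors in the chain disagree, we move both toward each other. The unknown true mean then cancels from the potential, and the number of corrections decays geometrically along the chain. The last batch is never corrected, so it acts as fresh data.

Second, with no condition on the states, the bound on the weights limits the curvature of $J$. For returns in $[0,1]$, this gives a leading term of order $H^{5/4}/\epsilon^{3/2}$. The known variance and smoothness bounds give at best $H^{3/2}/\epsilon^{3/2}$.

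**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms. For a finite measure $Q$, we write $Qf=\int f\,dQ$, and $P\le cQ$ means $P(A)\le cQ(A)$ for every event $A$. The symbol $\tilde O$ hides logarithmic factors, none of which involves $d$ in our results.

## 2 ADDITIONAL RELATED WORK

Reusing data at points computed from the same data is the subject of adaptive data analysis. Our loop of testing and correcting a model follows private multiplicative weights (Hardt and Rothblum, 2010). Our union bound over short transcripts follows Dwork et al. (2015) and Blum and Hardt (2015). Bassily et al. (2016) answer adaptive queries over a finite universe to accuracy $\alpha$ with a number of samples of order $\alpha^{-3}$, which corresponds to $\epsilon^{-3/2}$ here. Lyu and Talwar (2024) show that this is necessary if the answers must also match the raw sample averages, which our models need not do. Gribelyuk et al. (2026) study the gap between the upper and lower bounds for adaptive queries. We use none of these theorems and make no priority claim about that problem.

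Several other devices are borrowed. The multiplicative update is the Prod rule of Cesa-Bianchi et al. (2007). The bounded transform of the weights is a variant of that of Metelli et al. (2021). The distance penalty is from Ekeland (1974), and the exponential moment argument is in the style of Catoni (2012). The Gaussian sign identity is standard in one-bit sensing (Plan and Vershynin, 2013). Our second result uses the Hellinger martingale, which goes back to Kakutani (1948), and the recursive estimator of Shen et al. (2019).

## 3 PRELIMINARIES

**Markov Decision Process:** An MDP has states $\mathcal S$, actions $\mathcal A$, initial distribution $\rho$, transition kernel $\mathcal P$, rewards in $[0,R]$ and discount $\gamma\in(0,1)$. A trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1},s_H)$ has return
$$\mathcal R(\tau)=\sum_{h<H}\gamma^h\mathcal R(s_h,a_h)\le\bar R:=R/(1-\gamma).$$
The learner knows the policy class and observes trajectories with their returns.

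**Policy Gradients:** Let $p(\tau|\theta)$ be the trajectory law under $\pi_\theta$, and let $J(\theta)=\mathbb E_{p(\cdot|\theta)}\mathcal R(\tau)$. The importance weight is
$$\omega(\tau|\theta_1,\theta_2)=\frac{p(\tau|\theta_1)}{p(\tau|\theta_2)}=\prod_{h<H}\frac{\pi_{\theta_1}(a_h|s_h)}{\pi_{\theta_2}(a_h|s_h)}.$$
We start from $\theta_0$ and know a bound $\Delta\ge\sup J-J(\theta_0)$ with $\Delta>0$. The choice $\Delta=\bar R$ is always valid.

**Reference Model:** Suppose the policies depend on the state only through an observation $o(s)$, where $o$ may be the identity. A reference model consists of a known initial distribution $\bar\rho$ and a known kernel $\bar{\mathcal P}(\cdot|o,a)$ on observations. It need not be accurate. For finitely many observations, we take both to be uniform.

## 4 ALGORITHM

Algorithm 1 runs in epochs, each with a snapshot $\tilde\theta$. It samples trajectories only at the start of an epoch and stores each as a record
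$$z=(o(s_0),a_0,\dots,o(s_{H-1}),a_{H-1},y),\qquad y\sim\mathrm{Bernoulli}(\mathcal R(\tau)/\bar R).$$
Let $P$ be the unknown law of a record under $\pi_{\tilde\theta}$. Let $\nu$ be its known law when $\pi_{\tilde\theta}$ runs in the reference model and $y$ is a fair coin. The weight $\omega_\theta=\omega(\cdot|\theta,\tilde\theta)$ is a known function of $z$, and $J(\theta)=\bar R\,P[y\omega_\theta]$.

**Models.** The records form $K$ batches of size $n$, with empirical distributions $\hat P_1,\dots,\hat P_K$. The algorithm maintains positive functions $w_0,\dots,w_K$ of $z$. They define the measures
$$Q_0f=\frac{\nu[w_0f]}{\nu w_0},\qquad Q_jf=\hat P_j[w_j^{1/k}f]+\xi\,\nu[w_jf]\quad(1\le j\le K).\tag{1}$$
For $0\le j<K$, *edge $j$* is the pair $(Q_j,Q_{j+1})$.

**Surrogate and tests.** With $G$ the score bound of Assumption 5.1, define
$$\varphi_\theta=\frac{\lambda\omega_\theta}{1+\lambda\omega_\theta},\qquad \hat J(\theta)=\frac{\bar R}{\lambda}Q_0[y\varphi_\theta],$$
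$$x_\theta=y\Big(\frac{\nabla\varphi_\theta}{HG},\ \varphi_\theta-\varphi_{\tilde\theta}\Big)\in\mathbb R^{d+1},\qquad q_{\theta,u}=\|x_\theta\|\operatorname{sign}\langle u,x_\theta\rangle.$$
The vector $x_\theta$ carries the gradient at $\theta$ and the improvement over the snapshot. The functions $q_{\theta,u}$ turn it into scalar tests.

**Algorithm 1** (Policy search with reconciled models)

1. Set $\tilde\theta=\theta_0$. Repeat steps 2–4 for at most $S$ epochs.
2. Sample $K$ batches of $n$ records under $\pi_{\tilde\theta}$. Set $w_0=\dots=w_K=1$.
3. For $t=1,\dots,T$:
   - Let $\theta$ maximize $\hat J(\theta)-\frac{\sqrt\epsilon}{2}\|\theta-\tilde\theta\|$ subject to $\|\theta-\tilde\theta\|\le r$.
   - Draw independent $u_1,\dots,u_m\sim N(0,I_{d+1})$ and set $q_i=q_{\theta,u_i}$.
   - If $|Q_{j+1}q_i-Q_jq_i|\le\alpha$ for all $i$ and all edges $j$, go to step 4.
   - Otherwise take the first violating pair $(i,j)$. With $\varsigma=\operatorname{sign}(Q_{j+1}q_i-Q_jq_i)$, update
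$$w_j\leftarrow w_j(1+\eta\varsigma q_i),\qquad w_{j+1}\leftarrow w_{j+1}(1-\eta\varsigma q_i/2).\tag{2}$$
4. If $\|\theta-\tilde\theta\|<r$, or if this is epoch $S$, return $\theta_{\rm out}=\theta$. Otherwise set $\tilde\theta=\theta$.

All ties are broken lexicographically. The maximizer exists even for $r=\infty$, because $\hat J$ is bounded and continuous.

Our second result concerns a version of the Hessian-aided method of Shen et al. (2019). It uses the unbiased estimators
$$g(\tau|\theta)=\mathcal R(\tau)\nabla\log p(\tau|\theta),\qquad A(\tau|\theta)=\mathcal R(\tau)\frac{\nabla^2p(\tau|\theta)}{p(\tau|\theta)}$$
of $\nabla J$ and $\nabla^2J$. Its parameters are unrelated to those of Algorithm 1.

**Algorithm 2** (Hessian-aided policy gradient)

1. Repeat steps 2–3 for $S$ epochs. Each epoch starts at the last iterate of the previous one, relabeled $\theta_0$.
2. Let $v_0$ be the average of $g(\tau|\theta_0)$ over $N$ trajectories from $p(\cdot|\theta_0)$.
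3. For $t=0,\dots,B-1$, set $\theta_{t+1}=\theta_t+\eta v_t$. Draw $B$ independent pairs, with $\theta_{t,i}$ uniform on the segment $[\theta_t,\theta_{t+1}]$ and $\tau_i\sim p(\cdot|\theta_{t,i})$. Set
$$v_{t+1}=v_t+\frac1B\sum_{i=1}^BA(\tau_i|\theta_{t,i})(\theta_{t+1}-\theta_t).$$
4. Return one of the $SB$ iterates $\theta_t$, $t<B$, uniformly at random.

## 5 THEORY

We begin with a condition on the first derivative of the policy.

**Assumption 5.1.** For all $s,a$, the function $\log\pi_\theta(a|s)$ is continuously differentiable in $\theta$, and $\|\nabla\log\pi_\theta(a|s)\|\le G$.

It implies $\omega(\tau|\theta_1,\theta_2)\le e^{HG\|\theta_1-\theta_2\|}$, which justifies differentiation under the integrals below. It also gives $\|\nabla J\|\le C_g:=HG\bar R$.

**Assumption 5.2.** There are $r\in[1/(HG),\infty]$ and $W<\infty$ such that $\operatorname{Var}_{\tau\sim p(\cdot|\theta_2)}\omega(\tau|\theta_1,\theta_2)\le W$ whenever $\|\theta_1-\theta_2\|\le r$.

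For $r=\infty$, this is the assumption of Xu et al. (2019). For $r=1/(HG)$, it holds automatically with $W=e-1$, since $\omega\le e$ and $\mathbb E\omega=1$.

The next condition is absent from Xu et al. (2019). Only the logarithm of its constant enters our bound.

**Assumption 5.3.** There is a known $\Gamma\ge1$ such that the law of $o(s_0)$ is at most $\Gamma\bar\rho$ and, for all $s,a$, the law of $o(s')$ under $s'\sim\mathcal P(\cdot|s,a)$ is at most $\Gamma\bar{\mathcal P}(\cdot|o(s),a)$.

Every finite-state MDP satisfies it with $\Gamma=|\mathcal S|$. If the policy reads $b$ bits of an arbitrary state, it holds with $\Gamma=2^b$. It also covers bounded initial and transition densities on a bounded region, and known dynamics with unknown rewards ($\Gamma=1$). The action space is unrestricted.

Given $0<\epsilon\le C_g^2$ and $\delta\in(0,1)$, set
$$\kappa=1+H\log\Gamma,\quad S=1+\Big\lfloor\frac{4\Delta}{r\sqrt\epsilon}\Big\rfloor,\quad\delta'=\frac\delta S,\quad\lambda=\frac{\sqrt\epsilon}{12(W+1)C_g},\quad v=\lambda^2(W+1).$$
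Let $K$ be the least positive integer with $2^K>48\kappa(K+2)^2/v$, and set
$$\begin{gathered}T=2^K,\qquad m=\lceil4v^{-2}\log(3T/\delta')\rceil,\qquad\ell=\log(24KTm/\delta'),\\ \alpha=\frac v{K+2},\qquad\eta=\frac1{6(K+2)},\qquad\beta=\frac{\alpha\eta}2,\qquad\xi=\frac\beta{12},\\ k=2\kappa+2\log(1/\xi),\qquad n=\lceil24k\ell/\beta\rceil.\end{gathered}\tag{3}$$

**Theorem 5.4.** Under Assumptions 5.1–5.3, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$\|\nabla J(\theta_{\rm out})\|^2\le\frac{3\epsilon}4,\qquad J(\theta_{\rm out})\ge J(\theta_0)-\frac{\sqrt\epsilon}{4HG}.$$
With $\iota=\log(S\kappa/(v\delta))$ and an absolute constant $C$, the number of trajectories is at most
$$C\Big(1+\frac{\Delta}{r\sqrt\epsilon}\Big)\frac{(W+1)C_g^2}{\epsilon}(\kappa+\iota)\,\iota^4.$$

**Corollary 5.5.** Under Assumption 5.1, one can achieve $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$ with the following numbers of trajectories.

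(a) Under Assumption 5.2 with $r=\infty$ and Assumption 5.3: $\tilde O((W+1)C_g^2\kappa/\epsilon)$, all from $\pi_{\theta_0}$.

(b) Under Assumption 5.3 alone: $\tilde O\big(C_g^2\kappa\,(1/\epsilon+HG\Delta/\epsilon^{3/2})\big)$.

(c) Under Assumption 5.2 with $r=\infty$ and arbitrary dynamics: $\tilde O((W+1)C_g^2Hd_s/\epsilon)$, provided that $\mathcal S$ lies in the unit ball of $\mathbb R^{d_s}$, and $\log\pi_\theta(a|s)$ and $\nabla\log\pi_\theta(a|s)/G$ are $L_s$-Lipschitz in $s$ for all $\theta,a$. The dependence on $L_s$ is polylogarithmic.

**Table 1:** Trajectories needed for $\mathbb E\|\nabla J\|^2\le\epsilon$, showing the dependence on $\epsilon$, $d$ and $\Gamma$.

| METHODS | COMPLEXITY |
|---|---|
| REINFORCE | $O(1/\epsilon^2)$ |
| SVRPG (Xu et al., 2019) | $O(1/\epsilon^{5/3})$ |
| SRVR-PG (Xu et al., 2020), DEF-PG (Paczolay et al., 2026) | $O(1/\epsilon^{3/2})$ |
| RT-PG (Montenegro et al., 2026) | $\tilde O(d/\epsilon)$ |
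| Algorithm 1 (this paper, with Assumption 5.3) | $\tilde O((1+\log\Gamma)/\epsilon)$ |

**Remark 5.6.** Corollary 5.5(a) improves on all earlier rows of Table 1 when $1+\log\Gamma\ll\min\{d,\epsilon^{-1/2}\}$, up to logarithms and with the other constants fixed. It needs no bound on second derivatives. It does not conflict with the black-box lower bounds, because Algorithm 1 uses the observed states and actions and the known policy class.

The exponent of $\epsilon$ cannot be improved.

**Proposition 5.7.** Let $\epsilon\le R^2G^2/576$. There are two MDPs and a common policy class satisfying Assumptions 5.1–5.3 with $d=H=1$, $r=\infty$ and $W=\Gamma=2$, such that every algorithm using at most $R^2G^2/(1152\epsilon)$ trajectories has $\mathbb E\|\nabla J(\theta_{\rm out})\|^2>\epsilon$ on one of them.

We now drop Assumption 5.3 and restore the Hessian bound of Xu et al. (2019).

**Theorem 5.8.** Suppose Assumptions 5.1 and 5.2 hold with $r=\infty$, and $\log\pi_\theta(a|s)$ is twice continuously differentiable with $\|\nabla^2\log\pi_\theta(a|s)\|\le M$. Set
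$$D=G^2+M,\quad\Lambda=1+\log(W+1),\quad\sigma^2=\bar R^2G^2H,\quad\bar L=9\bar RDH^{3/4}\Lambda^{1/4}.$$
Then Algorithm 2 with $\eta=1/(2\bar L)$ satisfies
$$\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\frac{4\bar L\Delta}{SB}+\frac{\sigma^2}N.$$
For $\epsilon\le\sigma^2$, suitable $N,B,S$ make this at most $\epsilon$ with
$$O\Big(\frac{\bar R^2G^2H}{\epsilon}+\frac{\Delta\bar R^2GD\,H^{5/4}\Lambda^{1/4}}{\epsilon^{3/2}}\Big)$$
trajectories.

**Remark 5.9.** Let $H\asymp1/(1-\gamma)$. The best earlier bounds we know on the gradient variance and the smoothness of $J$ are of order $(1-\gamma)^{-3}$ and $(1-\gamma)^{-2}$ (Yuan et al., 2022; Cesani et al., 2026). The usual recursive analysis with these constants gives at best $\Delta(1-\gamma)^{-7/2}\epsilon^{-3/2}$. Theorem 5.8 gives $\Delta(1-\gamma)^{-13/4}\epsilon^{-3/2}$, and $W$ enters only through $\Lambda^{1/4}$.

## 6 PROOF OF THE MAIN THEORY

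### 6.1 PROOF OF MAIN THEORETICAL RESULTS

Theorem 5.4 rests on two lemmas about a single epoch. The first relates the surrogate to $J$.

**Lemma 6.1.** If $\|\theta-\tilde\theta\|\le r$, then $\|x_\theta\|\le1$ everywhere and $P\|x_\theta\|^2\le2v$. If also $\|(Q_0-P)x_\theta\|\le2v$, then
$$\|\nabla\hat J(\theta)-\nabla J(\theta)\|\le\frac{\sqrt\epsilon}3,\qquad\big|\hat J(\theta)-\hat J(\tilde\theta)-J(\theta)+J(\tilde\theta)\big|\le\frac{\sqrt\epsilon}{4HG}.$$

The second is the key step. It shows that the model is accurate at the point chosen from the data.

**Lemma 6.2.** Conditionally on the earlier epochs, with probability at least $1-\delta'$, step 3 of Algorithm 1 ends by passing all tests, and its final $\theta$ and $Q_0$ satisfy $\|(Q_0-P)x_\theta\|\le2v$.

*Proof of Theorem 5.4.* With probability at least $1-\delta$, the conclusion of Lemma 6.2 holds in every epoch. We work on this event.

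The final $\theta$ of an epoch satisfies $\hat J(\theta)-\hat J(\tilde\theta)\ge\frac{\sqrt\epsilon}2\|\theta-\tilde\theta\|$. By Lemma 6.1,
$$J(\theta)-J(\tilde\theta)\ge\frac{\sqrt\epsilon}2\|\theta-\tilde\theta\|-\frac{\sqrt\epsilon}{4HG}.\tag{4}$$
Since $r\ge1/(HG)$, an epoch with $\|\theta-\tilde\theta\|=r$ increases $J$ by at least $r\sqrt\epsilon/4$. A sequence of $S$ such epochs would increase $J$ by more than $\Delta$. Hence the algorithm returns a point with $\|\theta-\tilde\theta\|<r$. Summing (4) over the epochs proves the bound on $J(\theta_{\rm out})$.

For all $\theta'$ near $\theta_{\rm out}$, maximality and the triangle inequality give
$$\hat J(\theta')-\hat J(\theta_{\rm out})\le\tfrac{\sqrt\epsilon}2\|\theta'-\theta_{\rm out}\|.$$
Thus $\|\nabla\hat J(\theta_{\rm out})\|\le\sqrt\epsilon/2$. By Lemma 6.1, $\|\nabla J(\theta_{\rm out})\|^2\le25\epsilon/36\le3\epsilon/4$.

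The algorithm samples at most $SKn$ trajectories. By (3), $K,\ell=O(\iota)$, $k=O(\kappa+\iota)$ and $1/\beta=12(K+2)^2/v$. Substituting $1/v=144(W+1)C_g^2/\epsilon$ gives the stated count. ∎

*Proof of Corollary 5.5.* Take $\delta=\epsilon/(4C_g^2)$. The failure event then contributes at most $\epsilon/4$ to the expectation. Parts (a) and (b) follow with $r=\infty$ and with $(r,W)=(1/(HG),e-1)$, respectively.

For (c), let $\zeta=\sqrt\epsilon/(6C_g)\le1/6$. Let $o(s)$ be the nearest point to $s$ in a $\zeta/(HL_s)$-net of $\mathcal S$ with at most $\Gamma=(1+2HL_s/\zeta)^{d_s}$ points. The policies $\pi'_\theta(a|s)=\pi_\theta(a|o(s))$ satisfy Assumptions 5.1 and 5.3.

Their trajectory laws obey $e^{-\zeta}\le p'(\tau|\theta)/p(\tau|\theta)\le e^\zeta$. So their importance weights have second moment at most $e^{3\zeta}(W+1)\le2(W+1)$. The two trajectory scores differ by at most $G\zeta$, and therefore
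$$\|\nabla J-\nabla J'\|\le\bar R\big[(e^\zeta-1)HG+G\zeta\big]\le3\zeta C_g=\sqrt\epsilon/2.$$
Apply (a) to $\pi'$ with target $\epsilon/4$, and use $\|\nabla J\|^2\le2\|\nabla J'\|^2+\epsilon/2$. ∎

*Proof of Proposition 5.7.* Take states $s\in\{\pm1\}$ and actions $(i,c)\in\{1,2\}\times\{\pm1\}$. In both states, let
$$\pi_\theta(1,c)=\tfrac14\big(1+\tfrac c2\cos G\theta\big),\qquad\pi_\theta(2,c)=\tfrac14\big(1+\tfrac c2\sin G\theta\big).$$
The score is bounded by $G$ and all weights are at most $3$, so $W=2$ is valid.

Set $b=12\sqrt\epsilon/(RG)\le1/2$. Action $(1,c)$ earns $R(1+bc)/2$, and action $(2,c)$ earns $R(1+sc)/2$. The two MDPs differ only in that $\mathbb Es_0=\pm b$. Then
$$J_\pm(\theta)=\frac R2+\frac{Rb}8(\cos G\theta\pm\sin G\theta),\qquad J_+'(\theta)^2+J_-'(\theta)^2=\frac{R^2G^2b^2}{32}=\frac{9\epsilon}2.$$
Each trajectory contributes KL divergence at most $b\log\frac{1+b}{1-b}\le4b^2$, whatever policy is used. With at most $1/(8b^2)$ trajectories, Pinsker's inequality bounds the total variation between the two output laws by $1/2$. Hence $\mathbb E_+[J_+'^2]+\mathbb E_-[J_-'^2]\ge9\epsilon/4$, and one of the two terms exceeds $\epsilon$. ∎

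Theorem 5.8 needs two further lemmas, both under its assumptions. For a parameter $\theta$ and a unit vector $u$, define
$$I(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}\langle u,\nabla\log\pi_\theta(a|s)\rangle^2,\qquad\mathcal I(\tau)=\sum_{h<H}I(s_h).$$
The mean of $\mathcal I$ is the Fisher information of a trajectory in direction $u$.

**Lemma 6.3.** For $\tau\sim p(\cdot|\theta)$, we have $(\mathbb E\,\mathcal I^2)^{1/2}\le8D\sqrt{H\Lambda}$.

**Lemma 6.4.** For $\tau\sim p(\cdot|\theta)$, we have $\mathbb E\|A(\tau|\theta)u\|^2\le\bar L^2$. In particular, $J$ is $\bar L$-smooth.

*Proof of Theorem 5.8.* Within an epoch, let $e_t=v_t-\nabla J(\theta_t)$. Given the past, each of the $B$ terms in the update of $v_t$ has mean $\nabla J(\theta_{t+1})-\nabla J(\theta_t)$. So $(e_t)$ is a martingale. The per-step scores are martingale differences, so $\mathbb E\|g\|^2\le\sigma^2$. Lemma 6.4 now gives
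$$\mathbb E\|e_t\|^2\le\frac{\sigma^2}N+\frac{\eta^2\bar L^2}B\sum_{i<t}\mathbb E\|v_i\|^2,$$
and hence
$$\sum_{t<B}\mathbb E\|e_t\|^2\le\frac{B\sigma^2}N+\frac14\sum_{t<B}\mathbb E\|v_t\|^2.$$
By smoothness and $\eta=1/(2\bar L)$,
$$J(\theta_{t+1})\ge J(\theta_t)+\frac\eta2\|\nabla J(\theta_t)\|^2+\frac\eta4\|v_t\|^2-\frac\eta2\|e_t\|^2.$$
Take expectations and sum over all steps and epochs. The terms $\mathbb E\|v_t\|^2$ have a nonnegative total coefficient and can be dropped. Dividing by $\eta SB/2$ proves the first claim.

For the second, take $N=\lceil2\sigma^2/\epsilon\rceil$, $B=\lceil\sqrt N\rceil$ and $S=\lceil8\bar L\Delta/(B\epsilon)\rceil$. The number of trajectories is $S(N+B^2)=O(N+\bar L\Delta\sqrt N/\epsilon)$. ∎

### 6.2 PROOF OF TECHNICAL LEMMAS

*Proof of Lemma 6.1.* We have $\nabla\varphi_\theta=\varphi_\theta(1-\varphi_\theta)\nabla\log\omega_\theta$ and $\|\nabla\log\omega_\theta\|\le HG$. If $\varphi_\theta\ge\varphi_{\tilde\theta}$, then $\|x_\theta\|\le\varphi_\theta(1-\varphi_\theta)+\varphi_\theta\le1$. Otherwise $\|x_\theta\|\le1/4+\lambda\le1$.

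The map $t\mapsto t/(1+t)$ is 1-Lipschitz on $t\ge0$, so
$$P\|x_\theta\|^2\le\lambda^2P\omega_\theta^2+\lambda^2P(\omega_\theta-1)^2\le2v.$$

For $t\ge0$,
$$0\le t-\frac t{(1+t)^2}\le2t^2,\qquad0\le t-\frac t{1+t}\le t^2.$$
Apply these with $t=\lambda\omega_\theta$, for which $Pt^2\le v$. The first gives
$$\Big\|P[y\nabla\varphi_\theta]-\frac\lambda{\bar R}\nabla J(\theta)\Big\|\le2HGv.$$
The second shows that $\lambda J(\theta)/\bar R-P[y\varphi_\theta]\in[0,v]$, and likewise at $\tilde\theta$.

Adding the error $(Q_0-P)x_\theta$ and rescaling, the gradient error is at most $4vC_g/\lambda=\sqrt\epsilon/3$. The error in the difference of values is at most $3v\bar R/\lambda=\sqrt\epsilon/(4HG)$. ∎

For Lemma 6.2 we use the following potentials, defined for functions $w$ bounded away from $0$ and $\infty$:
$$\Phi_0(w)=\log\nu w-P\log w,$$
$$\Phi_j(w)=k\hat P_j[w^{1/k}-1]+\xi(\nu w-1)-P\log w\qquad(1\le j\le K).$$
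All of them vanish at $w=1$.

**Lemma 6.5.**

(i) If $|f|\le1/2$, then $\Phi_j(w_j(1+f))-\Phi_j(w_j)\le Q_jf-Pf+Pf^2$ for all $0\le j\le K$.

(ii) For every $w$, $\Phi_0(w)\ge-\kappa$.

(iii) Let $j\ge1$ and $b>0$, and let $w$ be independent of batch $j$. Then $\Phi_j(w)\ge-\xi-2kb/n$ with probability at least $1-e^{-b}$.

*Proof.* For (i), use $-\log(1+f)\le-f+f^2$. For $j=0$, combine this with $\log(1+Q_0f)\le Q_0f$. For $j\ge1$, combine it with $k((1+f)^{1/k}-1)\le f$ and (1).

For (ii), compare the conditional laws of successive coordinates of a record under $P$ and $\nu$. By Assumption 5.3, each observation contributes a factor of at most $\Gamma$. Each action contributes $1$, and $y$ contributes at most $2$. Thus
$$P\le2\Gamma^H\nu\le e^\kappa\nu.\tag{5}$$
Jensen's inequality gives $P\log w\le\log Pw\le\kappa+\log\nu w$.

For (iii), let $U=w^{1/k}$ and $F=1-e^{-(U-1)/2}$. We claim that, pointwise,
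$$\log w\le2kF+\xi e^{-\kappa}w.\tag{6}$$
The function $2F-\log U$ of $U$ vanishes at $U=1$. Its derivative has the sign of $\log U-(U-1)/2$, which is negative on $(0,1)$ and nonnegative on $[1,e]$. This proves (6) when $U\le e$. When $U>e$, we have $F>0$ and $w>e^k$, so
$$\log w\le\sqrt w\le e^{-k/2}w=\xi e^{-\kappa}w.$$
This proves the claim. Integrating (6) and using (5) gives $P\log w\le2kPF+\xi\nu w$.

The $n$ records of the batch are independent, so
$$\mathbb E\exp\big(-\tfrac n2\hat P_j[U-1]\big)=(1-PF)^n\le e^{-nPF}.$$
By Markov's inequality, $2PF\le\hat P_j[U-1]+2b/n$ with probability at least $1-e^{-b}$. Combining this with the bound on $P\log w$ proves (iii). ∎

*Proof of Lemma 6.2.* By Lemma 6.1, every test satisfies $|q|\le1$ and $Pq^2\le2v$. Let $c_j$ be the total number of updates on edge $j$, with $c_K=0$. Define
$$\mathcal C=\sum_{j<K}2^jc_j,\qquad\Phi=\sum_{j=0}^K2^j\Phi_j(w_j).$$

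**Step 1: every update lowers $\Phi$.** Consider an update (2) on edge $j$ with test $q$. By Lemma 6.5(i), the change in $\Phi$ is at most
$$2^j\big[\eta\varsigma(Q_jq-Pq)+\eta^2Pq^2\big]+2^{j+1}\Big[-\frac{\eta\varsigma}2(Q_{j+1}q-Pq)+\frac{\eta^2}4Pq^2\Big].$$
The terms in $Pq$ cancel. The remainder is at most $2^j(-\eta\alpha+3\eta^2v)=-2^j\beta$. Therefore, at the end of the loop,
$$\Phi\le-\beta\mathcal C.\tag{7}$$

**Step 2: each $w_j$ has a short description.** Regard all $Tm$ Gaussian vectors as drawn in advance. Fix $j\ge1$, and condition on these vectors and on all batches except batch $j$.

Define the *log* of level $j$ as the list of updates on edges $j-1$ and $j$. Each entry records the round, the test index, the edge and the sign. There are at most $(4Tm)^c$ possible logs with $c$ entries.

Given any log, we can replay the loop without batch $j$. In a listed round, perform the listed update. In any other round, update the first violating pair among the edges other than $j-1$ and $j$, and stop if there is none. This is possible because $\theta$ depends only on $Q_0$, and those other edges do not involve $Q_j$. Each log thus determines a final function $w_j$ that does not depend on batch $j$. By induction on the rounds, the true log reproduces the true run.

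Apply Lemma 6.5(iii) with $b=c\ell$ to every log of length $c\ge1$ and every level. The total failure probability is at most
$$K\sum_{c\ge1}(4Tme^{-\ell})^c=K\sum_{c\ge1}\Big(\frac{\delta'}{6K}\Big)^c\le\frac{\delta'}5.$$
By (3), $\xi+2k\ell/n\le\beta/6$. So outside this failure event, the final weights satisfy
$$\Phi_j(w_j)\ge-\frac\beta6(c_{j-1}+c_j)\qquad(1\le j\le K).\tag{8}$$
This includes the case of an empty log, where $w_j=1$.

**Step 3: the last edge is never updated.** We have $\sum_{j\ge1}2^j(c_{j-1}+c_j)\le3\mathcal C$. Hence (8) and Lemma 6.5(ii) give $\Phi\ge-\kappa-\beta\mathcal C/2$. With (7) and the choice of $K$,
$$\mathcal C\le\frac{2\kappa}\beta=\frac{24\kappa(K+2)^2}v<2^{K-1}.$$
It follows that $c_{K-1}=0$, so $Q_K=\hat P_K+\xi\nu$ throughout. There are also fewer than $T$ updates, so the loop ends by passing all tests.

**Step 4: the last model is accurate.** Consider the replay for level $K$ with the empty log. It produces at most $Tm$ tests, all independent of batch $K$. For each of them, Bernstein's inequality gives
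$$\Pr\big(|\hat P_Kq-Pq|>\alpha\big)\le2\exp\Big(-\frac{n\alpha^2}{4v+4\alpha/3}\Big)\le2e^{-2n\beta}\le2e^{-\ell}.$$
So all these estimates are within $\alpha$, except with probability at most $\delta'/12$.

By Step 3, the true run coincides with this replay. In the final round, all $K$ edges agree within $\alpha$. Since $\xi\le\alpha$,
$$|Q_0q_i-Pq_i|\le K\alpha+\alpha+\xi\le v\qquad(i=1,\dots,m).\tag{9}$$

**Step 5: from scalar tests to the vector.** In any round, the function $\mathcal E(u)=(Q_0-P)q_{\theta,u}$ is determined before that round's directions are drawn. It satisfies $|\mathcal E|\le2$. If $\Pr_u(|\mathcal E(u)|>v)>v^2/4$, then the chance that all $m$ directions satisfy $|\mathcal E(u_i)|\le v$ is at most $e^{-mv^2/4}\le\delta'/(3T)$.

Take a union bound over the rounds. Except with probability $\delta'/3$, (9) then implies that in the final round
$$\mathbb E_u\mathcal E(u)^2\le v^2+4\cdot v^2/4=2v^2.$$
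For every vector $x$, we have $\mathbb E_u[u\,\|x\|\operatorname{sign}\langle u,x\rangle]=\sqrt{2/\pi}\,x$. Therefore
$$(Q_0-P)x_\theta=\sqrt{\pi/2}\;\mathbb E_u[u\,\mathcal E(u)].$$
Taking the inner product with any unit vector and applying Cauchy–Schwarz gives $\|(Q_0-P)x_\theta\|\le\sqrt\pi\,v\le2v$. The three failure probabilities sum to less than $\delta'$. ∎

*Proof of Lemma 6.3.* Fix a state $s$, and view $f_t=\sqrt{\pi_{\theta+tu}(\cdot|s)}$ as a unit vector in $L^2(\mathcal A)$. Write $l_t=\log\pi_{\theta+tu}(\cdot|s)$. Then
$$f_t'=\tfrac12l_t'f_t,\qquad f_t''=\big(\tfrac12l_t''+\tfrac14l_t'^2\big)f_t.$$
So $\|f_0'\|^2=I(s)/4$ and $\|f_t''\|\le D/2$. Taylor's formula gives $t\|f_0'\|\le\|f_t-f_0\|+Dt^2/4$ for $t>0$.

Let $Y(s)=-\log\langle f_t,f_0\rangle\ge0$. Then $\|f_t-f_0\|^2=2(1-e^{-Y(s)})\le2Y(s)$. Squaring the Taylor bound gives
$$I(s)\le\frac{16Y(s)}{t^2}+\frac{D^2t^2}2.\tag{10}$$

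Put $Y=\sum_{h<H}Y(s_h)$ and $\omega=\omega(\tau|\theta+tu,\theta)$. Given the history up to $s_h$, the factor
$$e^{Y(s_h)}\sqrt{\pi_{\theta+tu}(a_h|s_h)/\pi_\theta(a_h|s_h)}$$
has mean one. Hence $\mathbb E[\omega^{1/2}e^Y]=1$. Assumption 5.2, with the two policies interchanged, gives $\mathbb E\omega^{-1}\le W+1$. By Cauchy–Schwarz,
$$\mathbb Ee^{Y/2}\le(\mathbb E[\omega^{1/2}e^Y])^{1/2}(\mathbb E\omega^{-1/2})^{1/2}\le(W+1)^{1/4}.$$
Since $\log^2$ is concave on $[e,\infty)$, Jensen's inequality gives
$$\mathbb E(1+Y/2)^2\le\log^2\big(e\,\mathbb Ee^{Y/2}\big)\le\Lambda^2.$$
Thus $(\mathbb EY^2)^{1/2}\le2\Lambda$. Summing (10) along the trajectory yields
$$(\mathbb E\,\mathcal I^2)^{1/2}\le\frac{32\Lambda}{t^2}+\frac{HD^2t^2}2.$$
Choosing $t^2=8\sqrt{\Lambda/H}/D$ proves the lemma. ∎

*Proof of Lemma 6.4.* Let $\psi_h=\nabla\log\pi_\theta(a_h|s_h)$, and define
$$X_h=\sum_{i<h}\psi_i,\qquad Z_h=\Big(X_hX_h^\top+\sum_{i<h}\nabla\psi_i\Big)u.$$
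Then $A(\tau|\theta)u=\mathcal R(\tau)Z_H$. Given the history up to $s_h$, both $\psi_h$ and $\psi_h\psi_h^\top+\nabla\psi_h$ have mean zero. So $X_h$ and $Z_h$ are martingales, and
$$Z_{h+1}-Z_h=X_h\langle u,\psi_h\rangle+\psi_h\langle u,X_h\rangle+(\psi_h\psi_h^\top+\nabla\psi_h)u.$$
Orthogonality of the increments gives
$$\mathbb E\|Z_H\|^2\le3\sum_{h<H}\Big(\mathbb E[\|X_h\|^2I(s_h)]+G^2\,\mathbb E\langle u,X_h\rangle^2+D^2\Big).\tag{11}$$

We have $\|X_{h+1}\|^2\le\|X_h\|^2+G^2+2\langle X_h,\psi_h\rangle$. Squaring and taking expectations gives
$$\mathbb E\|X_{h+1}\|^4\le\mathbb E\|X_h\|^4+6G^2\,\mathbb E\|X_h\|^2+G^4.$$
Since $\mathbb E\|X_h\|^2\le hG^2$, it follows that $\mathbb E\|X_H\|^4\le3H^2G^4$.

The process $\|X_h\|^2$ is a submartingale, and $I(s_h)$ is known at time $h$. Therefore
$$\sum_{h<H}\mathbb E[\|X_h\|^2I(s_h)]\le\mathbb E[\|X_H\|^2\mathcal I]\le\sqrt3\,HG^2(\mathbb E\,\mathcal I^2)^{1/2}.$$
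Also, $\mathbb E\langle u,X_h\rangle^2\le\mathbb E\,\mathcal I$. Substituting these bounds and Lemma 6.3 into (11) gives
$$\mathbb E\|Z_H\|^2\le24(\sqrt3+1)G^2DH^{3/2}\sqrt\Lambda+3HD^2\le81D^2H^{3/2}\sqrt\Lambda.$$
Multiplying by $\bar R^2$ proves the first claim. Smoothness follows from $\nabla^2J(\theta)u=\mathbb E[A(\tau|\theta)u]$. ∎

## 7 CONCLUSIONS

With bounded importance weight variance, a stationary policy can be found at the optimal rate $\tilde O(1/\epsilon)$, with no dependence on the number of parameters and logarithmic dependence on the number of states. For arbitrary state spaces, the same assumption improves the horizon dependence of variance-reduced policy gradient.

Algorithm 1 integrates over trajectories and globally maximizes a surrogate, so its guarantee is purely statistical, and we report no experiments. We do not improve the rate of SVRPG itself, and we do not claim optimal dependence on $H$, $W$ or $\Gamma$. Whether an efficient algorithm can match Theorem 5.4 remains open.
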